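# Query Complexity from the Spectral Form Factor: When a Prescribed Spectrum Looks Haar Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $N$ eigenvalues on the unit circle and draw the eigenbasis at random. How many adaptive queries to the resulting unitary and its adjoint are needed to tell it from a Haar random one? Chen, Docter, Xu, Bouland and Hayden gave a sufficient condition for indistinguishability in terms of the normalized trace moments $\alpha_k$. We show that the number of queries is, up to absolute constants,
$$\min_{K\ge1}\frac{K}{\sqrt{|\alpha_1|^2+\dots+|\alpha_K|^2}},$$
for every spectrum for which this quantity is at most $N/\log^4N$. With controlled queries, and under the same proviso, the answer is instead the reciprocal of the Bloch seminorm of the normalized log-characteristic polynomial. In this range, control saves at most a $3/2$ power, and this is attained. We also find that distinguishing the $q$-th power of a Haar unitary from Haar takes $\Theta(N/\sqrt q)$ uncontrolled queries for $\log^8N\le q\le N$. The lower bounds come from random transports of the spectrum whose costs at different scales do not add up. The algorithms come from the resolvent identity.

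## 1. Introduction

A random unitary is *conjugation-invariant* if its eigenbasis is Haar random and independent of its spectrum. Exponentiated GUE matrices, their products, and powers of Haar unitaries are all of this kind. Only the eigenvalues can prevent such an ensemble from being a unitary design, so its quality as a design should be readable from its spectrum.

Chen, Docter, Xu, Bouland and Hayden [CDX+24] use this principle in their construction of designs from random sums. Let $D\in\mathrm U(N)$ be fixed, let $U$ be Haar random, and put $\alpha_k=\frac1N\operatorname{Tr}D^k$. Their lemma "From small moments to Haar" states that $T$ adaptive queries distinguish $UDU^\dagger$ from Haar with advantage below a fixed $\delta$ if
$$|\alpha_1|+\dots+|\alpha_T|<\frac{\delta}{32\,T^{7/2}}\qquad\text{and}\qquad T=O(N^{1/5}).$$
They deduce that a Haar unitary and its square cannot be distinguished with fewer than $N^{\Omega(1)}$ queries.

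This is the closest result we know of, and it comes with no converse. She and Yuen [SY22] and Weggemans [Weg24] prove lower bounds for particular properties of unitaries. Cotler et al. [CHLY17] relate spectral form factors to frame potentials, which concern parallel queries. Designs of order proportional to $N$ are known from a construction that is not spectral [HRW26]. The adversary bound for unitary oracles [Bel15] expresses query complexity as a semidefinite program, but does not evaluate it.

We ask: *which norm of the moment sequence does a quantum algorithm actually measure?*

### 1.1 Our Results

A *plain* algorithm applies the unknown unitary or its adjoint adaptively, as in [CDX+24]. A *controlled* algorithm may also condition these queries on a quantum register. Define
$$\beta_2(D)=\max_{K\ge1}\frac1K\Big(\sum_{k=1}^K|\alpha_k|^2\Big)^{1/2},\qquad \beta_\infty(D)=\sup_{|z|<1}\,(1-|z|)\Big|\sum_{k\ge1}\alpha_kz^k\Big|.$$
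The first involves only the spectral form factor $|\alpha_k|^2$. The second is comparable to the Bloch seminorm of $\frac1N\log\det(1-zD)$.

We index the plain model by $p=2$ and the controlled model by $p=\infty$. Let $Q_p(D)$ be the least number of queries that distinguishes $UDU^\dagger$ from Haar with advantage $1/2$. Only queries are counted, not gates. Throughout, $c$ and $C$ are positive absolute constants, and $N$ exceeds an absolute constant.

**Theorem 1.1.** *Let $D\in \mathrm U(N)$ and $p\in\{2,\infty\}$.*

1. *Every $T$-query algorithm in model $p$ distinguishes $UDU^\dagger$ from Haar with advantage at most $CT\big(\beta_p(D)+\log^4N/N\big)$.*
2. *If $\beta_p(D)\ge C/N$, then $Q_p(D)\le C/\beta_p(D)$.*

*In particular, $Q_p(D)=\Theta(1/\beta_p(D))$ whenever $\beta_p(D)\ge\log^4N/N$.*

The spectrum may have gaps, atoms and structure at any number of scales. For comparison with [CDX+24], fix the error. By Lemma 3.1(c), it now suffices that the first $O(T)$ moments have $\ell_2$ norm at most a small multiple of $1/T$, and $T$ may be of order $N/\log^4N$.

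**Corollary 1.2 (Powers of a Haar unitary).** *For integers $q\ge\log^8N$, distinguishing $U^q$ from Haar with advantage $1/2$ takes $\Theta\big(N/\sqrt{\min(q,N)}\big)$ plain queries. For $q=2$ the number lies between $cN/\log N$ and $CN$.*

**Corollary 1.3 (The value of control).** *If $\beta_2(D)\ge C\log^4N/N$, then $Q_\infty(D)\le Q_2(D)\le CQ_\infty(D)^{3/2}$. The exponent $3/2$ is attained.*

**Corollary 1.4 (Random or unknown spectra).** *Against any conjugation-invariant ensemble $W$, a plain $T$-query algorithm has advantage at most $CT(\mathbb E\beta_2(W)+\log^4N/N)$. Conversely, let $C\sqrt{\log N}/N\le\epsilon\le1$. A single plain algorithm with $O\big(\epsilon^{-1}\sqrt{\log(2/\epsilon)}\big)$ queries accepts every unitary having $\beta_2\ge\epsilon$ with probability at least $0.9$, and accepts a Haar unitary with probability at most $0.2$.*

## 2. Proof Sketch

### 2.1 Transporting the Spectrum

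If one spectrum can be moved onto another with each eigenvalue travelling at most $\epsilon$, the hybrid argument [BBBV97] bounds the advantage by $O(T\epsilon)$. Together with the rigidity of Haar eigenvalues, this already gives the lower bound for $q=2$ in Corollary 1.2.

A deterministic transport pays for every scale on which the spectrum is uneven, and so can lose logarithmic factors. Theorem 1.1 charges only for the worst scale. We therefore use random transports, whose cost is the norm of an operator in which displacements enter with their signs. This is a form of the adversary method [Amb02, Bel15].

### 2.2 Paying for One Scale at a Time

Suppose an eigenvalue makes a symmetric jump of length $\ell$ with probability $\epsilon/\ell$. A test function of frequency far below $1/\ell$ barely notices, because the jump has mean zero. One of frequency far above $1/\ell$ barely notices, because it oscillates. Each frequency thus sees one scale, at cost $\epsilon$.

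With control we need an operator norm bound, which we obtain from a paraproduct [Bon81]. The Bloch norm is suggested by the duality theory of trace-class Hankel operators [Pel03]. Without control the spectrum may be randomly rotated, so it suffices to test single frequencies. However, the jump probabilities must then adapt to gaps and atoms.

### 2.3 From One Eigenvalue to All of Them

Starting from independent uniform eigenvalues would leave errors of order $N^{-1/2}$. Starting from a perfectly rigid spectrum fails too, since each eigenvalue is then determined by the others and the cancellations are lost. We use a point process that is nearly rigid, but in which each point is nearly uniform given the rest. It adapts the binary tree mechanism of differential privacy [DNPR10, CSS11].

### 2.4 The Algorithm

The resolvent identity writes the difference of two smoothed spectral densities as a matrix element of the difference of the two unitaries. This is the input required by the adversary upper bound [LMR+11, Bel15].

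## 3. Preliminaries

### 3.1 Notation

| symbol | definition |
|---|---|
| $\mathbb T$, $m$ | $\mathbb R/2\pi\mathbb Z$ and its uniform probability measure |
| $e_n$ | the function $e^{inx}$ |
| $L$ | $\lceil\log_2N\rceil$ |
| $\mu$ | the empirical measure of the eigenphases of $D$ |
| $S_K$ | $\sum_{k=1}^K\lvert\alpha_k\rvert^2$ |
| $F_W(z)$ | $\sum_{k\ge1}z^k\operatorname{Tr}(W^k)/N$ |
| $\kappa_\ell$ | a fixed smooth even probability density on $[-1,1]$, rescaled to $[-\ell,\ell]$ |
| $\operatorname{disc}(\mathbf x)$ | $\sup_I\lvert\#\{j:x_j\in I\}/N-m(I)\rvert$ over arcs $I$, for $\mathbf x\in\mathbb T^N$ |

Densities, convolutions and $L^p$ norms on $\mathbb T$ refer to $m$. For $t\in\mathbb T$, $|t|$ is its distance to $0$. The *grid* is $\{2\pi k/N\}$. Inner products are linear in the second argument.

The Poisson kernel is
$$P_\ell(t)=\sum_{k}e^{-\ell|k|}e^{ikt}=\sum_{k}\frac{2\ell}{\ell^2+(t+2\pi k)^2}.$$
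Put $\rho_\ell=P_\ell*\mu$, so that $\rho_\ell(s)=1+2\operatorname{Re}F_D(e^{-\ell-is})$. The second formula for $P_\ell$ shows that
$$\ell\rho_\ell(s)\ \text{ is nondecreasing in }\ell.\tag{3.1}$$

### 3.2 Equivalent Forms of the Norms

Let $\tilde\beta_p=\sup_{\ell>0}\ell\|\rho_\ell-1\|_p$. Fix a smooth even $\varphi$, supported in $\frac12\le|\xi|\le2$, with $\sum_{i\ge0}\varphi(2^{-i}k)=1$ for all integers $k\neq0$.

**Lemma 3.1.**

(a) *If $|\xi^a\vartheta^{(a)}(\xi)|\le A\min(1,\xi^{-2})$ for $\xi\ne0$ and $a=0,1,2$, then $\big\|\sum_{k\ne0}\vartheta(\ell k)\alpha_{-k}e_k\big\|_p\le CA\tilde\beta_p/\ell$.*

(b) *$c\beta_p\le\tilde\beta_p\le C\beta_p$.*

(c) *For every integer $K_0\ge1$, $\beta_2\le C\max_{K\le K_0}\sqrt{S_K}/K+C/K_0$.*

*Proof.* (a) The function $\varphi(\xi)\vartheta(2^i\ell\xi)e^{|\xi|}$ has $C^2$ norm at most $CA\min(1,(2^i\ell)^{-2})$. It is therefore the Fourier transform of a function whose $L^1$ norm obeys the same bound. Rescale and periodize that function, and convolve it with $\rho_{2^{-i}}-1$. This bounds the $i$-th dyadic piece of the sum by $CA\tilde\beta_p2^i\min(1,(2^i\ell)^{-2})$. Now sum over $i$.

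(b) For $p=2$, use Parseval, taking $\ell=1/K$ in one direction and summing by parts in the other. For $p=\infty$, part (a) with $\vartheta(\xi)=e^{\xi}1_{\xi<0}$ gives $\beta_\infty\le C\tilde\beta_\infty$. The reverse bound is immediate for $\ell\le1$ and follows from the Schwarz lemma for $\ell>1$.

(c) The sum $\sum_{|k|<K_0}(1-|k|/K_0)|\alpha_{n+k}|^2$ is the integral of $e^{in(x-y)}$ times a Fejér kernel against $\mu\otimes\mu$. It is largest at $n=0$. Hence $S_K\le C(K/K_0)(1+S_{K_0})$ for $K>K_0$. ∎

### 3.3 Facts about Haar Unitaries

We use three published results.

- **[MM16, Theorem 1].** The eigenphases of $U$ satisfy $\mathbb E\operatorname{disc}\le C\log N/N$.
- **[DE01].** For $j,k\ge1$, $\mathbb E[\operatorname{Tr}U^j\,\overline{\operatorname{Tr}U^k}]=\delta_{jk}\min(k,N)$. A mixed moment of the $\operatorname{Tr}U^k$ equals that of independent complex Gaussians of variances $k$, provided the powers in the unconjugated factors sum to at most $N$, and likewise for the conjugated factors.
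- **[Rai97, Rai03].** The eigenvalues of $U^q$ are distributed as the union of the eigenvalues of $\min(q,N)$ independent Haar unitaries of positive dimensions.

The second fact gives
$$\mathbb E|F_U(e^{-\ell-is})|^2\le\frac1{4\ell^2N^2}.\tag{3.2}$$

## 4. Technical Overview

Fix a $T$-query algorithm. For $\mathbf x\in\mathbb T^N$, let $\mathcal A(\mathbf x)$ be its acceptance probability on $U\operatorname{diag}(e^{ix_j})U^\dagger$, averaged over $U$. This function is symmetric. For a plain algorithm it is also invariant under a common rotation of the $x_j$.

Define the *cost* of jointly distributed $\mathbf X,\mathbf Y\in\mathbb T^N$ to be the least $\tau$ such that, for all $j$ and all square-integrable $g$,
$$\big\|\mathbb E[(e^{iX_j}-e^{iY_j})g(\mathbf Y)\mid\mathbf X]\big\|_{L^2}\le\tau\|g(\mathbf Y)\|_{L^2}.$$

**Lemma 4.1 (Couplings bound the advantage).** *In either model, $|\mathbb E\mathcal A(\mathbf X)-\mathbb E\mathcal A(\mathbf Y)|\le2T\tau$.*

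We first build a cheap coupling for one eigenvalue. Below, $c_0$ is a sufficiently small absolute constant.

**Lemma 4.2 (Moving one eigenvalue).** *Let $\max(\beta_p,1/N)\le\epsilon\le c_0$. There is a coupling of $X\sim\mu$ and $Y\sim m$ for which the operator*
$$H:L^2(m)\to L^2(\mu),\qquad Hf=\mathbb E[(e^{iX}-e^{iY})f(Y)\mid X],$$
*has the following properties.*

- *If $p=\infty$, then $\|H\|\le C\epsilon$. Also $\Pr[\,|Y-t|\le d+|X-Y|\,]\le C(d+\epsilon L)$ for all $t\in\mathbb T$ and $d\ge0$.*
- *If $p=2$, then $\sup_n\|He_n\|\le C\epsilon$. Also $\mathbb E|X-Y|\le C\epsilon L$.*

We then lift it to the exact spectrum.

**Lemma 4.3 (Moving all eigenvalues).** *Let $\max(\beta_p,L^4/N)\le\epsilon\le c_0$. There is a pair $(\mathbf X,\mathbf Y)$ of cost at most $C\epsilon$ such that, except with probability $C/N$, $\operatorname{disc}(\mathbf Y)\le CL^2/N$ and $\mathbf X$ lists the eigenphases of $e^{i\phi}D$ for some $\phi$. If $p=\infty$, then $\phi=0$.*

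The matching upper bound is the following.

**Lemma 4.4 (Algorithm).** *If $\beta_p(D)\ge C/N$, an algorithm in model $p$ with $O(1/\beta_p(D))$ queries accepts every conjugate of $D$ with probability at least $0.9$, and a Haar unitary with probability at most $0.2$. The algorithm asserted in Corollary 1.4 also exists.*

### 4.1 Structure of the Paper

Sections 5–8 prove these four lemmas in order. Section 8 is independent of the other three. Section 9 deduces the theorem and its corollaries.

## 5. From Couplings to Query Bounds (Proof of Lemma 4.1)

Fix $U$ and absorb it into the algorithm. A controlled query becomes
$$O(\mathbf x)=\big(1\oplus\operatorname{diag}(e^{ix_j})\oplus\operatorname{diag}(e^{-ix_j})\big)\otimes1.$$
The acceptance probability is $\langle0|\Pi(\mathbf x)|0\rangle$. Here $\Pi$ is a product of $2T$ factors $O^{\pm1}$ and of contractions independent of $\mathbf x$.

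Let $\Gamma:L^2(\mathbf Y)\to L^2(\mathbf X)$ be conditional expectation, acting on vector-valued functions. It commutes with the factors independent of $\mathbf x$. By assumption, $H_j=e^{iX_j}\Gamma-\Gamma e^{iY_j}$ has norm at most $\tau$.

The operator $O(\mathbf X)^{\pm1}\Gamma-\Gamma O(\mathbf Y)^{\pm1}$ is block diagonal, with blocks $0$, $H_j$ and $-e^{-iX_j}H_je^{-iY_j}$. Telescoping gives $\|\Pi(\mathbf X)\Gamma-\Gamma\Pi(\mathbf Y)\|\le2T\tau$. The matrix element of this operator between the constant functions $|0\rangle$ is the difference of the acceptance probabilities. Averaging over $U$ finishes the proof. ∎

Matching the sorted entries of a fixed $\mathbf x$ to the grid moves each by at most $C\operatorname{disc}(\mathbf x)$. As a special case, therefore,
$$|\mathcal A(\mathbf x)-\mathcal A(\mathrm{grid})|\le CT\operatorname{disc}(\mathbf x).\tag{5.1}$$

## 6. Moving a Single Eigenvalue (Proof of Lemma 4.2)

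### 6.1 Controlled Queries: A Positive Paraproduct

Put $\lambda=\Lambda\epsilon$ for a large constant $\Lambda$. We take $c_0\le1/\Lambda$. Add independent noise of density $\kappa_\lambda$ to $X$. The result $\tilde X$ satisfies $|X-\tilde X|\le\lambda$ and has density
$$\nu=\kappa_\lambda*\mu=1+\sum_{i\ge0}a_i,$$
where $a_i$ is the piece with Fourier multiplier $\varphi(2^{-i}k)$. Lemma 3.1 with $\ell=2^{-i}$ gives
$$\|a_i\|_\infty\le C\epsilon2^i\min(1,(2^i\lambda)^{-3}).$$
Thus $\|\nu-1\|_\infty\le C/\Lambda\le1/2$.

Let $\chi$ be smooth and even, equal to $1$ on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. Set $\psi_i=\sum_n\chi(2^{-i}n)e_n$ and
$$k(x,y)=P_\lambda(x-y)+\sum_ia_i(x)\psi_i(x-y).$$
Integrating over $y$ gives $\nu(x)$. Integrating over $x$ gives $1$, because $a_i$ and $\psi_i$ have disjoint Fourier supports.

Since $|\psi_i(t)|\le C2^i\min(1,(2^i|t|)^{-3})$, we have
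$$\sum_i\|a_i\|_\infty|\psi_i(t)|\le\frac{C\epsilon}{\max(\lambda,|t|)^2}\le P_\lambda(t)$$
for large $\Lambda$. Hence $0\le k(x,y)\le2P_\lambda(x-y)$. Given $(X,\tilde X)$, we may therefore draw $Y$ from the density $k(\tilde X,\cdot)/\nu(\tilde X)$, and $Y$ is uniform. The probability bound in the lemma follows from $k\le2P_\lambda$ and $\int|t|P_\lambda\,dm\le C\epsilon L$.

Replacing $X$ by $\tilde X$ costs at most $\lambda$, and $\nu\ge1/2$. So it suffices to bound the $L^2(m)$ norm of
$$\tilde Hf(x)=\int(1-e^{i(y-x)})k(x,y)f(y)\,dm(y).$$
The Poisson term is the Fourier multiplier $e^{-\lambda|n|}-e^{-\lambda|n+1|}$, of size at most $\lambda$. The remainder is $\sum_ia_if_i$, where
$$\hat f_i(n)=\big(\chi(2^{-i}n)-\chi(2^{-i}(n+1))\big)\hat f(n).$$
The bracket is $O(2^{-i})$, and for each $n$ it is nonzero for only $O(1)$ values of $i$. For $i\ge3$, the product $a_if_i$ has frequencies of modulus between $2^{i-3}$ and $2^{i+2}$. These ranges have bounded overlap, so
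$$\Big\|\sum_ia_if_i\Big\|_2^2\le C\sum_i\|a_i\|_\infty^2\|f_i\|_2^2\le C\epsilon^2\|f\|_2^2.$$
This proves the case $p=\infty$.

### 6.2 Plain Queries: Smoothing Only Where Needed

Let $\ell_j=2^j\epsilon$ for $0\le j\le J$, where $1\le\ell_J<2$. Let $G_t$ be the heat kernel, with multiplier $e^{-tn^2}$. Put $K_j=G_{3\ell_j^2}$ for $j<J$, and let $K_J$ be the uniform density. We identify kernels with convolution operators.

We construct a Markov chain
$$X\to X_0\to X_1\to\dots\to X_{J+1}=Y.$$
The first step adds noise of density $G_{\epsilon^2}$. From $X_j=x$, the chain makes a $K_j$-distributed jump with probability $r_j(x)$, and otherwise stays put.

**Choosing the jump probabilities.** Suppose $X_j$ has a smooth positive density $\nu_j=1+\sigma_j$. Define
$$s_j=|\sigma_j|+\ell_j|\sigma_j'|,\qquad M_j=\|\sigma_j-\ell_j^2\sigma_j''\|_2.$$
Let $A\ge2$ be a large constant. Until $A$ is fixed, $C$ does not depend on it.

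If $A\ell_j<1$, take a smooth partition of unity $(\chi_I)$ subordinate to arcs $I$ of length comparable to $A\ell_j$. We require bounded overlap and $|\chi_I^{(a)}|\le C(A\ell_j)^{-a}$ for $a\le4$. If $A\ell_j\ge1$, take the single function $1$ on $I=\mathbb T$. Set
$$b_j=\sum_I\min\Big(1,\ 100\sup_Is_j\Big)\chi_I,\qquad r_j=1-\frac{1-b_j}{\nu_j}=\frac{\sigma_j+b_j}{\nu_j}.$$
Then $\min(1,100s_j)\le b_j\le1$ and $|b_j'|\le C/(A\ell_j)$.

The inequality $\sup_If^2\le C\ell_j^{-1}\int_I(f^2+\ell_j^2f'^2)$, applied to $\sigma_j$ and $\ell_j\sigma_j'$, gives $\sum_I\sup_Is_j^2\le CM_j^2/\ell_j$. Therefore
$$\|b_j^{(a)}\|_2\le C\sqrt A\,(A\ell_j)^{-a}M_j\qquad(0\le a\le4).\tag{6.1}$$

Where $b_j=1$ we have $b_j'=0$, so $r_j=1$ and $r_j'=0$. Elsewhere $s_j\le b_j/100$, so $\nu_j\ge0.99$. For large $A$ it follows that
$$0\le r_j\le\min(1,2b_j),\qquad|r_j'|\le\frac1{50\ell_j}.\tag{6.2}$$
Thus $r_j$ is a probability. The next density is again smooth and positive, with
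$$\sigma_{j+1}=K_j\sigma_j+(K_j-1)b_j.$$
Since $b_J$ is constant, $\sigma_{J+1}=0$. Hence $Y$ is uniform.

**Jumps are rare.** For $j\le J$, unrolling the recursion gives
$$\sigma_j=G_{\ell_j^2}(\mu-m)+\sum_{i<j}G_{\ell_j^2-\ell_{i+1}^2}(K_i-1)b_i.$$
Apply $1-\ell_j^2\partial^2$. By Lemma 3.1, the first term then has norm at most $C\epsilon/\ell_j$.

For $i\le j-2$, the multiplier acting on $b_i$ is at most $C\min(\ell_i^2n^2,4^{i-j})$. For $i=j-1$ it is at most $C(\ell_i^2n^2+\ell_i^4n^4)$. By (6.1),
$$\ell_jM_j\le C\epsilon+C\sqrt A\sum_{i<j}2^{j-i}\min(A^{-2},4^{i-j})\,\ell_iM_i\le C\epsilon+\frac C{\sqrt A}\max_{i<j}\ell_iM_i.$$
Fix $A$ so that (6.2) holds and the last coefficient is at most $1/2$. Induction gives $M_j\le C\epsilon/\ell_j$. Using $r_j\nu_j=\sigma_j+b_j$ and $r_j\le2b_j$, we conclude that
$$\|r_j(X_j)\|_{L^2}\le C\epsilon/\ell_j.\tag{6.3}$$
In particular, $\mathbb E|X-Y|\le C\epsilon(J+1)\le C\epsilon L$.

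### 6.3 Each Frequency Sees One Scale

Fix $n$ and let $h_j(x)=\mathbb E[e^{inY}\mid X_j=x]$, so that $|h_j|\le1$. Put
$$I_j(x)=\int(e^{ix}-e^{iy})K_j(y-x)h_{j+1}(y)\,dm(y).$$
Telescope $e^{iX}-e^{iY}$ along the chain, and condition the $j$-th term on the past up to $X_j$. Jensen's inequality and (6.3) give
$$\|He_n\|\le C\epsilon+\sum_j\|r_j(X_j)I_j(X_j)\|_{L^2}\le C\epsilon\Big(1+\sum_j\frac{\|I_j\|_\infty}{\ell_j}\Big).$$
It remains to prove
$$\frac{\|I_j\|_\infty}{\ell_j}\le C\ell_j+C\min\Big(\sqrt{\ell_j|n|},\ \frac1{\ell_j|n|}\Big),\tag{6.4}$$
since the right side has bounded sum over $j$. The case $j=J$ is trivial, so let $j<J$.

*Low frequencies: $\ell_j|n|\le1$.* Differentiating $h_i=(1-r_i)h_{i+1}+r_iK_ih_{i+1}$ and using (6.2) gives
$$\|h_i'\|_\infty\le\|h_{i+1}'\|_\infty+\frac1{50\ell_i}\min\big(2,\ 3\ell_i\|h_{i+1}'\|_\infty\big).$$
We start from $\|h_{J+1}'\|_\infty=|n|$. The steps with $\ell_i|n|>1$ add at most $|n|$ in total. Each remaining step multiplies the bound by at most $1.06<\sqrt2$. Thus $\|h_{j+1}'\|_\infty\le2\sqrt{|n|/\ell_j}$.

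The jump is symmetric with variance $6\ell_j^2$, so $|I_j|\le C\ell_j^2(1+\|h_{j+1}'\|_\infty)$. This gives (6.4).

*High frequencies: $\ell_j|n|>1$.* Run the chain forwards on the complex density $\omega_{j+1}(y)=(e^{ix}-e^{iy})K_j(y-x)$. That is, put
$$\omega_{i+1}=(1-r_i)\omega_i+K_i(r_i\omega_i),\qquad\text{so that}\qquad I_j(x)=\int e_n\,\omega_{J+1}\,dm.$$
We have $\|\omega_i\|_1\le\|\omega_{j+1}\|_1\le C\ell_j$ and $\|\omega_{j+1}'\|_1\le C$. Moreover,
$$\|\omega_{i+1}'\|_1\le\|\omega_i'\|_1+\big(\|r_i'\|_\infty+\|K_i'\|_1\big)\|\omega_i\|_1\le\|\omega_i'\|_1+C\ell_j/\ell_i.$$
Hence $\|\omega_{J+1}'\|_1\le C$. Integration by parts gives $|I_j|\le C/|n|$, which proves (6.4) and the case $p=2$. ∎

## 7. From One Eigenvalue to the Exact Spectrum (Proof of Lemma 4.3)

### 7.1 A Rigid Process that Hides Each Point

**Lemma 7.1.** *There is a random $\mathbf Y\in\mathbb T^N$ with the following properties.*

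(a) *Given the other coordinates, each $Y_j$ has density between $e^{-4}$ and $e^4$.*

(b) *$\mathbb E\prod_jf(Y_j)\le(\int f\,dm)^N$ for every bounded $f>0$.*

(c) *$\operatorname{disc}(\mathbf Y)\le CL^2/N$, except with probability $1/N$.*

*Proof.* Bisect the circle $L$ times. For a non-leaf arc $I$, let $n_I$ be the number of points in it, and let $d_I$ be the difference between the counts in its two halves. Let $Z(n)$ be the mean of $e^{-|d|/L}$ when $d$ is a sum of $n$ independent signs. Give $\mathbf Y$ the density
$$\prod_I\frac{e^{-|d_I|/L}}{Z(n_I)}.$$
Thus the points are split from the top down by tilted binomial laws, and are independent and uniform within the leaves.

(a) Deleting a point changes $L$ factors, each by a ratio between $e^{-2/L}$ and $e^{2/L}$. Moving a point therefore changes the density by a factor of at most $e^4$.

(b) Given $n_I=n$, the law of $d_I$ is that of a sum of $n$ signs, reweighted by a decreasing function of $|d|$. By Chebyshev's association inequality, this lowers $\mathbb E\cosh(\lambda d_I)$ for every real $\lambda$. Equivalently, the counts $n_\pm$ of the two halves satisfy $\mathbb E\,a^{n_+}b^{n_-}\le(\frac{a+b}2)^n$ for $a,b>0$. Now induct upwards from the leaves.

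(c) The same law is also the law proportional to $e^{-|d|/L}$ on $n+2\mathbb Z$, reweighted by a nonincreasing function of $|d|$. So $\mathbb E[e^{|d_I|/2L}\mid n_I]\le C$. By Markov's inequality and a union bound, $\sum|d_I|\le CL^2$ along every root-to-leaf path, except with probability $1/N$.

Interpolate the counting function linearly at each level. Successive interpolants differ on $I$ by at most $|d_I|/2$. This bounds the counting error at the endpoints of the leaves, and the leaves have measure at most $1/N$. ∎

### 7.2 Quantile Coordinates

Let $u=\sum_{k\ne0}\alpha_{-k}e_k/(ik)$. Then $x+u(x)$ is $2\pi$ times a distribution function of $\mu$. Let $\Theta$ be its right-continuous inverse. The map $\Theta$ is nondecreasing and pushes $m$ to $\mu$. It sends the grid onto the eigenphases of $D$, with multiplicity.

Comparing the two graphs gives $\|\Theta-\mathrm{id}\|_1=\|u\|_1$ and $\|\Theta-\mathrm{id}\|_\infty=\|u\|_\infty$. We claim that
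$$\|u\|_p\le C\epsilon L.\tag{7.1}$$
For $p=2$, each dyadic block of $\sum|\alpha_k|^2/k^2$ is $O(\epsilon^2)$, and the terms with $|k|>N^2$ contribute $O(N^{-2})$. For $p=\infty$, apply Lemma 3.1 to the dyadic pieces of $\kappa_\epsilon*u$ to get $\|\kappa_\epsilon*u\|_\infty\le C\epsilon L$. Since $u'\ge-1$, we also have $\|u\|_\infty\le\|\kappa_\epsilon*u\|_\infty+2\epsilon$.

Extend the coupling of Lemma 4.2 by a uniform $\xi\in\mathbb T$ with $\Theta(\xi)=X$, conditionally independent of $Y$ given $X$. Let $\varpi$ be the law of $(Y,\xi)$.

Let $c_t(Y,\xi)$ be $+1$ or $-1$ if the shorter arc from $Y$ to $\xi$ crosses $t$ in the decreasing or increasing direction respectively, and $0$ otherwise. Almost surely,
$$c_t-c_s=1_{\xi\in(s,t]}-1_{Y\in(s,t]}.\tag{7.2}$$
Both marginals are uniform. Hence $\bar c=\mathbb Ec_t$ does not depend on $t$, and $\Phi(t)=\mathbb E|c_t|$ is $1$-Lipschitz.

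For $p=2$, we have $\int\Phi\,dm=\mathbb E|\xi-Y|/2\pi\le C\epsilon L$. For $p=\infty$, Lemma 4.2 with $d=\|u\|_\infty$ gives $\Phi\le C\epsilon L$. Define, with a large constant $C_1$,
$$\delta(t)=C_1\Big(\frac{L^2}N+\sqrt{\frac{L\,\Phi(t)}N}\Big).$$
Since $\epsilon\ge L^4/N$, in both cases
$$\|\delta\|_p\le C\epsilon/L.\tag{7.3}$$

**Lemma 7.2 (Rounding is cheap).** *The function $R(\xi)=\sup_{|\xi'-\xi|\le\delta(\xi)}|e^{i\Theta(\xi')}-e^{i\Theta(\xi)}|$ satisfies $\|R\|_p\le C\epsilon$.*

*Proof.* For $\epsilon\le\gamma\le2$, put $h=\gamma/L$ and $E_\gamma=\{\xi:\Theta(\xi+h)-\Theta(\xi-h)>\gamma\}$. Then
$$\{R>\gamma\}\subseteq\{\delta>h\}\cup E_\gamma.$$
A maximal $2h$-separated subset of $E_\gamma$ has at least $c\,m(E_\gamma)/h$ points. These points yield disjoint open arcs $(\Theta(\xi-h),\Theta(\xi+h))$, each of length above $\gamma$ and $\mu$-mass at most $h/\pi$. Each such arc contains a subarc of length $\gamma/2$ on which
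$$\kappa_{\gamma/4}*\mu\le C/L\le1/2.$$
On the other hand, $\|\kappa_{\gamma/4}*\mu-1\|_p\le C\epsilon/\gamma$ by Lemma 3.1.

For $p=\infty$, this and (7.3) make $\{R>\gamma\}$ empty once $\gamma\ge C\epsilon$. For $p=2$, there are at most $C\epsilon^2/\gamma^3$ arcs, so $m(E_\gamma)\le C\epsilon^2/(L\gamma^2)$. Therefore
$$\|R\|_2^2\le\epsilon^2+L^2\|\delta\|_2^2+\int_\epsilon^2\frac{C\epsilon^2}{L\gamma}\,d\gamma\le C\epsilon^2.\qquad∎$$

### 7.3 The Coupling

Draw $\mathbf Y$ from Lemma 7.1. If $p=2$, let $\phi$ be independent and uniform; if $p=\infty$, let $\phi=0$. Put $y_j=Y_j-\phi$. Given these variables, draw the $\xi_j$ independently from $\varpi(\,\cdot\mid y_j)$.

Let $\mathcal E$ be the event that the $\xi_j$ can be matched bijectively to grid points $\xi_j'$ with $|\xi_j'-\xi_j|\le\delta(\xi_j)$. On $\mathcal E$, choose the lexicographically first such matching. Off $\mathcal E$, put $\xi_j'=\xi_j$. Define
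$$X_j=\Theta(\xi_j')+\phi.$$
Then $\mathbf X$ is a function of $(\phi,\xi_1,\dots,\xi_N)$. On $\mathcal E$ it lists the eigenphases of $e^{i\phi}D$.

**The matching exists.** Condition on $\phi$ and put $N_t=\sum_jc_t(y_j,\xi_j)$. Lemma 7.1(b) gives
$$\mathbb Ee^{\lambda(N_t-N\bar c)}\le\big(\mathbb E_\varpi e^{\lambda(c_t-\bar c)}\big)^N\le e^{CN\lambda^2\Phi(t)}\qquad(|\lambda|\le1).$$
So, except with probability $1/N$, we have $|N_t-N\bar c|\le C(L+\sqrt{NL\Phi(t)})$ at every grid point $t$.

Let $a$ be an integer nearest to $N\bar c-N_0$. By (7.2) and Lemma 7.1(c), except with probability $2/N$, all grid points $t\in[0,2\pi]$ satisfy
$$\#\{j:\xi_j\in(0,t]\}-a=\frac{Nt}{2\pi}+O\Big(L^2+\sqrt{NL\Phi(t)}\Big).$$
Send the $k$-th smallest $\xi_j$ to $2\pi(k-a)/N$. Since $\Phi$ is Lipschitz, this moves $\xi_j$ by at most $\delta(\xi_j)$ when $C_1$ is large. Thus $\Pr[\mathcal E]\ge1-2/N$.

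**The cost of rounding.** Write $X_j^\circ=\Theta(\xi_j)+\phi$, so that $|e^{iX_j}-e^{iX_j^\circ}|\le R(\xi_j)$. When $p=2$, the random rotation makes $\xi_j$ uniform given $\mathbf Y$. So for both values of $p$,
$$\|(e^{iX_j}-e^{iX_j^\circ})g(\mathbf Y)\|_{L^2}\le\|R\|_p\,\|g(\mathbf Y)\|_{L^2}\le C\epsilon\|g(\mathbf Y)\|_{L^2}.$$

**The cost of transport.** Write $Y_{-j}$ for the coordinates other than the $j$-th. By Jensen's inequality, it remains to bound
$$V=\mathbb E\big[(e^{iX_j^\circ}-e^{iY_j})g(\mathbf Y)\bigm|\phi,\xi_1,\dots,\xi_N,Y_{-j}\big].$$
Fix $Y_{-j}$, and let $w$ be the conditional density of $Y_j$. Regard $f=wg$ as a function of $Y_j$, and put $f_\phi(y)=f(y+\phi)$.

Given $(\phi,Y_{-j},\xi_{-j})$, the pair $(y_j,\xi_j)$ has law $w(y+\phi)\varpi(dy,d\xi)$. In particular $\xi_j$ has a density $\omega\ge e^{-4}$, and
$$V=e^{i\phi}\,\frac{Hf_\phi(\Theta(\xi_j))}{\omega(\xi_j)},\qquad\mathbb E[|V|^2\mid\phi,Y_{-j}]\le e^4\|Hf_\phi\|^2.$$
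For $p=\infty$, Lemma 4.2 gives $\|Hf_\phi\|^2\le C\epsilon^2\|f\|_2^2$. For $p=2$, the function $f$ does not depend on $\phi$, so
$$\mathbb E_\phi\|Hf_\phi\|^2=\sum_n|\hat f(n)|^2\|He_n\|^2\le C\epsilon^2\|f\|_2^2.$$
Finally, $\|f\|_2^2\le e^4\,\mathbb E[|g(\mathbf Y)|^2\mid Y_{-j}]$. Averaging over $Y_{-j}$ shows that the cost is $O(\epsilon)$. ∎

## 8. The Distinguishing Algorithm (Proof of Lemma 4.4)

### 8.1 From Witnesses to Algorithms

The next lemma is the adversary upper bound of [LMR+11, Bel15]. We include its short proof.

**Lemma 8.1.** *Let $\mathcal Y,\mathcal N\subseteq\mathrm U(N)$ be nonempty and let $\mathcal K$ be a Hilbert space. Suppose vectors $u_W,v_{W'}\in\mathbb C^N\otimes\mathcal K$ satisfy $\|u_W\|\le A$, $\|v_{W'}\|\le B$ and*
$$\langle u_W,(W-W')v_{W'}\rangle=1\qquad(W\in\mathcal Y,\ W'\in\mathcal N).$$
*Then $O(AB)$ controlled queries distinguish $\mathcal Y$ from $\mathcal N$ with error at most $0.1$.*

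*Proof.* Note that $AB\ge1/2$. First let the two sets be finite, so that $\mathcal K$ can be taken finite-dimensional. Work in $\mathbb C\oplus(\mathbb C^N\otimes\mathcal K)^{\oplus2}$, with $|0\rangle=(1,0,0)$. For $\gamma=1/(5B)$, put
$$\zeta_{W'}=(1,\ \gamma v_{W'},\ \gamma W'v_{W'}),\qquad\eta_W=(1,\ -W^\dagger u_W/\gamma,\ u_W/\gamma).$$
The hypothesis says that $\eta_W\perp\zeta_{W'}$.

Let $\Lambda$ project onto the span of all the $\zeta_{W'}$. On input $W$, let $\mathcal R$ be $2\Lambda-1$ followed by the map $(t,x,y)\mapsto(t,W^\dagger y,Wx)$. This uses $O(1)$ queries. Prepare $n^{-1/2}\sum_{t<n}|t\rangle\mathcal R^t|0\rangle$ and test whether the counter is in the uniform superposition. The test passes with probability $\|n^{-1}\sum_{t<n}\mathcal R^t|0\rangle\|^2$.

On input $W'\in\mathcal N$, the vector $\zeta_{W'}$ is fixed by $\mathcal R$. The test then passes with probability at least $\|\zeta_{W'}\|^{-2}\ge0.92$.

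On input $W\in\mathcal Y$, we have $|0\rangle=(1-\mathcal R)\eta_W/2$. The sum telescopes, and the probability is at most $\|\eta_W\|^2/n^2\le0.01$ for some $n=O(AB)$.

For infinite sets, apply this to sufficiently fine finite nets. The acceptance probability of a $T$-query algorithm is $2T$-Lipschitz in the operator norm. ∎

The witnesses come from resolvents. Let $z=e^{-\ell-is}$ and $R_W=(1-zW)^{-1}$. Identify matrices with $\mathbb C^N\otimes\mathbb C^N$, using the inner product $\frac1N\operatorname{Tr}(A^\dagger B)$. Put
$$\mathsf u_W(s)=\bar ze^{\ell/2}R_W^\dagger,\qquad\mathsf v_W(s)=e^{-\ell/2}R_W.$$
Write $\rho^W_\ell$ for the smoothed density of $W$. The identity $R_W-R_{W'}=zR_W(W-W')R_{W'}$ gives
$$\langle\mathsf u_W(s),(W-W')\mathsf v_{W'}(s)\rangle=F_W(z)-F_{W'}(z).\tag{8.1}$$
Diagonalizing $W$ gives
$$\|\mathsf u_W(s)\|^2=\|\mathsf v_W(s)\|^2=\frac{\rho_\ell^W(s)}{2\sinh\ell}\le\frac{\rho^W_\ell(s)}{2\ell}.\tag{8.2}$$

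### 8.2 Controlled Queries

Write $b=\tilde\beta_\infty(D)$. There are $\ell$ and $s$ with
$$\ell\ge b/4,\qquad\ell\,|\rho_\ell(s)-1|\ge b/4.\tag{8.3}$$
Indeed, start from a pair with $\ell|\rho_\ell(s)-1|\ge b/2$. If $\ell<b/4$, then $\rho_\ell(s)>1$, and (3.1) allows us to replace $\ell$ by $b/4$.

At this point $\rho_\ell(s)\le5$ and $|F_D(z)|\ge b/(8\ell)$. Let $\mathcal Y$ be the conjugacy class of $D$, and let
$$\mathcal N=\{W':|F_{W'}(z)|\le b/(16\ell)\}.$$
On $\mathcal N$ we have $\rho_\ell^{W'}(s)\le3/2$. Take
$$u_W=\mathsf u_W(s),\qquad v_{W'}=\frac{\mathsf v_{W'}(s)}{F_D(z)-F_{W'}(z)}.$$
By (8.1) and (8.2), Lemma 8.1 applies with $AB=O(1/b)$. By (3.2), a Haar unitary lies outside $\mathcal N$ with probability at most $64/(bN)^2\le0.1$.

### 8.3 Plain Queries

We now integrate over $s$. Tall peaks of $\rho_\ell$ would make the witnesses long, so we first find a scale at which they can be discarded. Put
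$$g_{W,\ell}=(\rho_\ell^W-1)\,1[\rho^W_\ell\le256].$$

**Lemma 8.2.** *Let $b=\tilde\beta_2(W)$. There is a power of two $\ell\in[b^2/4,1]$ with $\ell\|g_{W,\ell}\|_2\ge b/3$.*

*Proof.* Drop the superscript $W$ and let $E(\ell)=\|\rho_\ell-1\|_2$. By Parseval, $E$ is decreasing, $E(\ell)^2\le1/\ell$, and $E(2\ell)\le e^{-\ell}E(\ell)$. So $\ell E(\ell)$ has a maximizer $\ell$ among powers of two. It satisfies $\ell E(\ell)\ge b/2$ and lies in $[b^2/4,1]$.

Let $h=\rho_\ell\,1[\rho_\ell>256]$. By (3.1),
$$\|h\|_2^2=\int h\rho_\ell\le63\int h\rho_{63\ell}=63\int(P_{31\ell}*h)\,\rho_{32\ell}.$$
The set where $\rho_{32\ell}\le2$ contributes at most $2\|h\|_1\le\|h\|_2^2/128$ to the last integral. On its complement, use $P_{31\ell}*h\le\rho_{32\ell}$. The contribution there is at most $4E(32\ell)^2\le E(\ell)^2/256$, by maximality.

Rearranging gives $\|h\|_2^2\le E(\ell)^2/2$. Hence $\|g_{W,\ell}\|_2^2\ge E(\ell)^2/2$. ∎

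Write $F_{W,\ell}(s)=F_W(e^{-\ell-is})$. For a finite set $\mathcal L$ of scales and $\varepsilon>0$, define
$$\mathcal Y=\{W:\ell\|g_{W,\ell}\|_2\ge\varepsilon\text{ for some }\ell\in\mathcal L\},\qquad\mathcal N=\{W':\ell\|F_{W',\ell}\|_2\le\varepsilon/8\text{ for all }\ell\in\mathcal L\}.$$
By (3.2), a Haar unitary lies outside $\mathcal N$ with probability at most $16|\mathcal L|/(\varepsilon N)^2$.

For $W\in\mathcal Y$, choose a suitable $\ell$. Put $g=g_{W,\ell}$ and $a=\langle g,F_{W,\ell}\rangle$, so that $\operatorname{Re}a=\|g\|_2^2/2$. Integrating (8.1) over $s$ gives
$$\langle g\,\mathsf u_W,(W-W')\mathsf v_{W'}\rangle=a-\langle g,F_{W',\ell}\rangle.$$
By (8.2), $\|g\,\mathsf u_W\|^2\le128\|g\|_2^2/\ell$ and $\|\mathsf v_{W'}\|^2\le1/(2\ell)$.

To normalize the inner product, let $\Sigma(f)=\bigoplus_{n\ge0}f^{\otimes n}$. For vectors of norm below $1$, we have $\langle\Sigma(f),\Sigma(f')\rangle=1/(1-\langle f,f'\rangle)$. With $\lambda_\ell=\varepsilon/(4\ell)$, set
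$$v_{W'}=\bigoplus_{\ell\in\mathcal L}\sqrt\ell\;\mathsf v_{W'}\otimes\Sigma(F_{W',\ell}/\lambda_\ell),\qquad u_W=\frac{g\,\mathsf u_W}{\bar a\sqrt\ell}\otimes\Sigma(\lambda_\ell\,g/\bar a),$$
where $u_W$ sits in the summand of its own scale.

All arguments of $\Sigma$ have norm at most $1/2$. It follows that
$$\langle u_W,(W-W')v_{W'}\rangle=1,\qquad\|u_W\|\le C/\varepsilon,\qquad\|v_{W'}\|\le C\sqrt{|\mathcal L|}.$$
Lemma 8.1 gives a controlled algorithm with $O(\sqrt{|\mathcal L|}/\varepsilon)$ queries.

We remove the control by the standard reference-register trick (see [SMM09]). Keep one extra register, initially maximally mixed. We may regard it as holding an eigenvector of $W$ with eigenvalue $e^{i\theta}$. Controlled swaps send each query either to its target or to this register. Up to a global phase, this implements controlled $(e^{-i\theta}W)^{\pm1}$, with the same $\theta$ every time. Both $\mathcal Y$ and $\mathcal N$ are closed under multiplication by phases, so the algorithm remains correct.

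For a known $D$, take $\varepsilon=\tilde\beta_2(D)/3$ and let $\mathcal L$ consist of the one scale from Lemma 8.2. For Corollary 1.4, take $\varepsilon=c\epsilon$ and let $\mathcal L$ contain all powers of two in $[c\epsilon^2,1]$. In both cases the hypotheses give $16|\mathcal L|/(\varepsilon N)^2\le0.1$. ∎

## 9. Proof of Theorem 1.1 and Its Corollaries

*Proof of Theorem 1.1.* Part 2 follows from Lemma 4.4. For part 1, let $\epsilon=\max(\beta_p,L^4/N)$. We may assume $T\ge1$ and $\epsilon\le c_0$, since otherwise the claim is trivial.

Take $(\mathbf X,\mathbf Y)$ from Lemma 4.3. Write $\mathcal A(D)$ and $\mathcal A(U)$ for $\mathcal A$ at the corresponding eigenphases, and compare
$$\mathcal A(D)\overset{\text{(i)}}\approx\mathbb E\mathcal A(\mathbf X)\overset{\text{(ii)}}\approx\mathbb E\mathcal A(\mathbf Y)\overset{\text{(iii)}}\approx\mathcal A(\mathrm{grid})\overset{\text{(iv)}}\approx\mathbb E\mathcal A(U).$$

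- Step (i) has error $O(1/N)$. For $p=2$ this uses the rotation invariance of $\mathcal A$.
- Step (ii) has error $O(T\epsilon)$, by Lemma 4.1.
- Step (iii) has error $O(TL^2/N)$, by (5.1).
- Step (iv) has error $O(TL/N)$, by (5.1) and [MM16].

The total is $O(T\epsilon)$. ∎

*Proof of Corollary 1.4.* Average Theorem 1.1(1) over the spectrum, and apply Lemma 4.4. ∎

*Proof of Corollary 1.2.* Let $q'=\min(q,N)$. For $K$ a power of two, put
$$Z_K=\frac1{q'K^2}\sum_{k=1}^K|\operatorname{Tr}U^{qk}|^2,$$
so that $\beta_2(U^q)^2\le4q'N^{-2}\sup_KZ_K$.

By [DE01], $\mathbb EZ_K\le\min(1,N/(q'K))$. If $2q'K\le N$, the relevant fourth moments are Gaussian, and $\operatorname{Var}Z_K\le1/K$. Summing over powers of two,
$$\mathbb E\sup_KZ_K\le1+\sum_KK^{-1/2}+\sum_{K>N/2q'}\frac N{q'K}\le C.$$
Thus $\mathbb E\beta_2(U^q)\le C\sqrt{q'}/N$. For $q\ge\log^8N$, Corollary 1.4 gives the lower bound.

For the upper bound, Rains' theorem writes $\operatorname{Tr}U^q$ as a sum of $q'$ independent rotation-invariant variables. Each has second moment $1$ and fourth moment at most $2$. By the central limit theorem, $|\operatorname{Tr}U^q|\ge0.1\sqrt{q'}$ with probability at least $0.98$. In contrast, $\mathbb E|\operatorname{Tr}U|^2=1$. Amplitude estimation [BHMT02] on a maximally entangled state finds $|\operatorname{Tr}W|/N$ to within $0.01\sqrt{q'}/N$ using $O(N/\sqrt{q'})$ plain queries.

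For $q=2$, squaring at most doubles the discrepancy, so (5.1) and [MM16] give the lower bound. For the upper bound, fix a large constant $K$. By [DE01], the statistic $K^{-1}\sum_{k\le K}|\operatorname{Tr}W^k|^2/k$ has mean $1$ for $W=U$ and mean $2$ for $W=U^2$. Its variance is at most $4/K$ in both cases. Amplitude estimation evaluates it to constant accuracy with $O(N)$ queries. ∎

*Proof of Corollary 1.3.* Clearly $Q_\infty\le Q_2$ and $\tilde\beta_2\le\tilde\beta_\infty$. At the point given by (8.3), Cauchy–Schwarz yields
$$\frac{\tilde\beta_\infty}4\le\ell\,\|P_{\ell/2}-1\|_2\,\|\rho_{\ell/2}-1\|_2\le\frac{C\tilde\beta_2}{\sqrt\ell}\le\frac{C\tilde\beta_2}{\sqrt{\tilde\beta_\infty}}.$$
So $\beta_\infty^{3/2}\le C\beta_2$, and Theorem 1.1 gives the inequality.

For sharpness, let $\gamma\le1$ satisfy $\gamma^{3/2}\ge C\log^4N/N$. Start from the grid and move all points in an arc of length $\gamma$ to its midpoint. The resulting atom forces $\beta_\infty\ge c\gamma$. The counting error is $O(\gamma)$ on the arc and $O(1/N)$ elsewhere, so
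$$\beta_2^2\le\sum_{k\ge1}\frac{|\alpha_k|^2}{k^2}\le C\gamma^3.$$
Combining these bounds with $\beta_\infty^{3/2}\le C\beta_2$ gives $Q_\infty=\Theta(1/\gamma)$ and $Q_2=\Theta(\gamma^{-3/2})$. ∎

## 10. Discussion

Up to $N/\log^4N$ queries, the distinguishability of a prescribed spectrum from Haar is set by its single most visible scale. Without control, an algorithm sees the root-mean-square unevenness of the eigenvalues at that scale. With control, it can go directly to the most uneven spot.

Three questions remain open here.

- **The last logarithms.** We have not removed the term $\log^4N/N$ from Theorem 1.1. In particular, we do not know whether distinguishing $U^2$ from Haar takes $\Omega(N)$ queries.
- **Queries without the adjoint.** Our lower bounds apply to forward-only and parallel algorithms, and hence bound the diamond-norm error of ordinary designs. Our algorithms use the adjoint, so we do not claim tightness in those models.
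- **Gates.** The reflection in Lemma 8.1 is independent of the input, but we have not given an efficient circuit for it.

## References

[Amb02] A. Ambainis, *Quantum lower bounds by quantum arguments*, J. Comput. Syst. Sci. 64 (2002).

[BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. 26 (1997).

[Bel15] A. Belovs, *Variations on quantum adversary*, arXiv:1504.06943.

[BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp, *Quantum amplitude amplification and estimation*, Contemp. Math. 305 (2002).

[Bon81] J.-M. Bony, *Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires*, Ann. Sci. École Norm. Sup. 14 (1981).

[CDX+24] C.-F. Chen, J. Docter, M. Xu, A. Bouland, P. Hayden, *Efficient unitary T-designs from random sums*, arXiv preprint, February 2024.

[CHLY17] J. Cotler, N. Hunter-Jones, J. Liu, B. Yoshida, *Chaos, complexity, and random matrices*, JHEP 11 (2017).

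[CSS11] T.-H. H. Chan, E. Shi, D. Song, *Private and continual release of statistics*, ACM Trans. Inf. Syst. Secur. 14 (2011).

[DE01] P. Diaconis, S. Evans, *Linear functionals of eigenvalues of random matrices*, Trans. Amer. Math. Soc. 353 (2001).

[DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, *Differential privacy under continual observation*, STOC 2010.

[HRW26] A. Huang, A. Ramkumar, J. Wright, *Random-oracle unitary synthesis is impossible*, arXiv:2610.06700.

[LMR+11] T. Lee, R. Mittal, B. Reichardt, R. Špalek, M. Szegedy, *Quantum query complexity of state conversion*, FOCS 2011.

[MM16] E. Meckes, M. Meckes, *A sharp rate of convergence for the empirical spectral measure of a random unitary matrix*, arXiv:1612.08100.

[Pel03] V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[Rai97] E. Rains, *High powers of random elements of compact Lie groups*, Probab. Theory Related Fields 107 (1997).

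[Rai03] E. Rains, *Images of eigenvalue distributions under power maps*, Probab. Theory Related Fields 125 (2003).

[SMM09] L. Sheridan, D. Maslov, M. Mosca, *Approximating fractional time quantum evolution*, J. Phys. A 42 (2009).

[SY22] A. She, H. Yuen, *Unitary property testing lower bounds by polynomials*, arXiv:2210.05885.

[Weg24] J. Weggemans, *Lower bounds for unitary property testing with proofs and advice*, arXiv:2401.07912.
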